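# Lifetime of learned connectivity in plastic Hawkes networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hawkes network with slow spike-timing-dependent plasticity (STDP), spiking moments determine the mean drift of the weights, and a learned connectivity is a stable equilibrium of this drift. We ask how long it is kept. The diffusion approximation predicts a time of at least $\exp(c/\eta)$ for a learning rate $\eta$. We consider a fixed, uniformly subcritical, excitatory linear network with exponentially decaying kernels and bounded, positive, finitely dependent inputs. The learning rule is any polynomial of order $p\ge2$ in the spike trains. For the exit time $\tau$ from a compact neighbourhood of a linearly stable equilibrium, inside its basin, we prove that $S^{-1}\log\tau$ converges in probability as $\eta\to0$, for all but countably many tolerance levels. The scale $S$ equals $\eta^{-1/p}$ in recurrent networks. In general it carries iterated logarithms that record feedforward depth. The limit is the least cost of an escape by bursts of spikes. It is positive, and it is finite at small tolerances for all-to-all pair and triplet rules, so the diffusion approximation gives the wrong power of $\eta$. The exponent $1/p$ persists for these rules in subcritical Lipschitz networks with inhibition, provided the rates are bounded away from zero and the drift is smooth.

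## 1 Introduction

Synapses remain plastic after learning is over. The spikes that a network keeps emitting therefore keep perturbing the connectivity in which its memories are stored. A theory of plasticity has to say which connectivity is learned, and also for how long it is kept.

For Hawkes networks [1], the first question is treated with moments. A rule that responds to groups of $p$ spikes has a mean drift given by the spiking moments up to order $p$. This principle has been applied to single neurons [2] and to recurrent networks [3], and the triplet rule [4] requires it at third order. Gilson and Pfister [5] studied the propagation of moments of arbitrary order with this application in view: recurrent connectivity, correlated inputs, rules beyond pairs, and a small learning rate $\eta$. The present paper addresses the second question in that setting.

Weight fluctuations and retention times are usually estimated from a Fokker–Planck equation [6,7], whose accuracy for STDP has been questioned [8]. It leads to Kramers' law, in which the logarithm of the lifetime is proportional to $1/\eta$. The rigorous results that we know of concern averaging over times of order $1/\eta$, mainly for bounded updates [9] or for a single synapse [10]. They do not reach the time scale of forgetting.

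We show that forgetting is governed by events that the diffusion approximation omits. In a recurrent network, a burst of $k$ spikes has probability $e^{-O(k)}$. It contains about $k^p$ groups of $p$ spikes, so it moves the weights by about $\eta k^p$. A burst of size $\eta^{-1/p}$ can thus undo what was learned before the restoring drift has time to act.

Large deviations caused by one big excursion are known for unbounded functionals of diffusions [11,12], and exit times are known for one-dimensional diffusions driven by prescribed Weibull jumps [13]. These are the closest precedents. Here the jumps are produced by a non-Markovian network, they start from microscopic activity, and they change the connectivity that sustains them.

We prove three theorems. Theorem 1 gives the logarithmic asymptotics of the lifetime, including the constant, for uniformly subcritical excitatory networks on any graph and for polynomial rules of any order $p\ge2$. Theorem 2 evaluates the constant at small tolerance for nondegenerate rules. Theorem 3 extends the exponent $1/p$, without the constant, to a class of nonlinear networks with inhibition. Absolute refractory periods and saturating traces are outside all three results.

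## 2 Results

Consider $n$ neurons whose spike trains $y_i$ are point measures on $(0,\infty)$. A vector $w\in\mathbb R^N$ collects the slow variables, such as weights and sliding thresholds. A *kernel* is a left-continuous function $h$ of bounded variation with $h(t)=0$ for $t\le0$ and $|h(t)|\le Ce^{-\beta t}$, for a fixed $\beta>0$. We call $h*y_j$ a *trace*. Angular brackets denote expectations. Constants $C$ do not depend on $\eta$, and all estimates are for sufficiently small $\eta$.

**Definition 1 (Plastic Hawkes network).** The conditional intensities and the slow variables obey
$$\nu_i(t)=\lambda_i(t)+\sum_jJ_{ij}(w(t-))\,(\epsilon_{ij}*y_j)(t),\tag{1}$$
$$dw=\eta\,g_0(w)\,dt+\eta\sum_\mu g_\mu(w(t-))\,P_\mu[y](dt),\qquad P_\mu[y](dt)=y_{i_1}(dt)\prod_{r=2}^{q}(h_r*y_{i_r})(t).\tag{2}$$
Each of the finitely many terms $\mu$ has its own order $q\ge1$, indices $i_r$ and kernels $h_r$. The largest order is $p\ge2$. We assume the following.

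- **(H1)** The functions $g_0,g_\mu,J_{ij}$ are $C^1$ and bounded with bounded derivatives, and $\inf J_{ij}>0$. The $\epsilon_{ij}$ are nonnegative kernels, equal to zero for absent connections. With $\bar\epsilon_{ij}=(\sup J_{ij})\epsilon_{ij}$, the matrix $\bar A=\int\bar\epsilon$ has spectral radius less than 1.
- **(H2)** The input $\lambda$ is stationary, left-continuous with right limits, and takes values in a compact subset of $(0,\infty)^n$. For some $t_0$, its values up to any time $s$ are independent of its values after $s+t_0$.

The correlations of $\lambda$ are otherwise arbitrary, and spiking inputs can be included as upstream neurons. Spikes are generated by thinning Poisson measures independent of $\lambda$ [14]. The filtration $\mathcal F_t$ is generated by these measures and $\lambda$ up to time $t$. Domination by the linear network with kernels $\bar\epsilon$ excludes explosion.

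**Example 1 (Pair and triplet STDP).** For a synapse $j\to i$ with $j\ne i$, let
$$dw_{ij}=\eta f_+(w_{ij})\,(h_+*y_j)(h_0*y_i)^{p-2}\,y_i(dt)-\eta f_-(w_{ij})\,(h_-*y_i)\,y_j(dt).$$
Here $f_\pm>0$, and $h_\pm,h_0$ are decaying exponentials with initial value 1. The case $p=2$ is the all-to-all pair rule. The case $p=3$ is the minimal all-to-all triplet rule [4] with weight dependence.

**Definition 2 (Mean drift and lifetime).** Let $y^v$ be the stationary network with $w$ frozen at $v$. The mean drift is
$$F(v)=g_0(v)+\sum_\mu g_\mu(v)\,\big\langle P_\mu[y^v]((0,1])\big\rangle,$$
and the *flow* is $\dot v=F(v)$. Given a continuous error function $\psi$ and a tolerance $\delta>0$, the *lifetime* is $\tau=\inf\{t:\psi(w(t))>\delta\}$. We assume:

- **(H3)** The initial value $w(0)=w^*$ is a linearly stable equilibrium of the flow, and $\psi(w^*)=0$. The set $D=\{\psi\le\delta\}$ is compact and lies in the basin of attraction of $w^*$.

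The expectations in $F$ are integrals of spiking moments. By the cluster representation [15,16], these moments are sums over genealogical forests, with one factor $J_{ij}\epsilon_{ij}$ per edge. They are therefore power series in $J$. The series converge absolutely slightly beyond $\sup J$, since subcritical networks have finite moments. Hence $F$ is $C^1$ and bounded with bounded derivative.

**Definition 3 (Depth and scale).** Draw an edge $j\to i$ when $\epsilon_{ij}\not\equiv0$. The *depth* $d_i$ is the supremum of the number of vertices of a directed walk ending at $i$. The set $\mathcal R=\{i:d_i=\infty\}$ of *recurrent* neurons consists of those on a cycle or downstream from one. Put
$$K=\eta^{-1/p},\qquad\Lambda_i=\begin{cases}\log\cdots\log K\ \ (d_i\text{ times})&i\notin\mathcal R,\\1&i\in\mathcal R,\end{cases}\qquad S=K\min_{\mu\text{ of order }p}(\Lambda_{i_1}\cdots\Lambda_{i_p})^{1/p}.$$
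The minimizing terms are called *dominant*. For small $\eta$, they do not depend on $\eta$.

Thus $K\le S\le K\log K$, and $S=\eta^{-1/p}$ if all neurons are recurrent. We write $K_i=S/\Lambda_i$ and $\kappa_\mu=\eta K_{i_1}\cdots K_{i_q}$. Then $\kappa_\mu=1$ for dominant terms and $\kappa_\mu\to0$ for the others.

**Definition 4 (Bursts, scenarios and cost).** A *burst* is a profile $x\in L^1(\mathbb R,\mathbb R_+^n)$ together with a path $v$ on $[-\infty,\infty]$ that solves
$$dv=\sum_{\mu\text{ dominant}}g_\mu(v)\,P_\mu[x](dt).$$
Let $\ell(a,b)=a\log(a/b)-a+b$, with $\ell(0,b)=b$ and $\ell(a,0)=\infty$ for $a>0$. The *cost* of the burst is
$$I(x,v)=\sum_{i\notin\mathcal R}\int x_i\,dt+\sum_{i\in\mathcal R}\int\ell(x_i,m_i)\,dt,\qquad m_i=\sum_{j\in\mathcal R}J_{ij}(v)\,(\epsilon_{ij}*x_j).\tag{3}$$
A *scenario* is a continuous concatenation of finitely many bursts and finite pieces of the flow. Its cost is the sum of the costs of its bursts. Finally,
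$$V(\delta)=\inf\{\text{cost of a scenario that starts at }w^*\text{ and visits }\{\psi>\delta\}\}.$$

A burst represents an episode in which neuron $i$ fires at rate $K_ix_i(t)$. The function $\ell$ is the usual Poisson cost, which also governs Hawkes processes started from a large intensity [17].

**Theorem 1 (Lifetime of a learned connectivity).** *Assume* (H1)–(H3). *Then $V(\delta-)>0$ and, as $\eta\to0$,*
$$\Pr(\tau>e^{cS})\to1\ \text{ if }c<V(\delta-),\qquad\Pr(\tau\le e^{cS})\to1\ \text{ if }c>V(\delta).$$
*In particular, for all but countably many $\delta$ satisfying* (H3),
$$\frac{\log\tau}{S}\longrightarrow V(\delta)\in(0,\infty]\qquad\text{in probability.}$$

The last statement follows from the first two because $V$ is nondecreasing. The proof occupies Sections 2.1–2.3. It uses the following deterministic facts, proved in the Appendix. For a signed measure, write $\|\xi\|=\sup_t|\xi((-\infty,t])|$.

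**Property 1.**

(a) *Let $X,X'$ be nonnegative vector measures of mass at most $L$, with $X'$ atomless. Then $P_\mu[X]$ has total variation at most $CL^q$, and $\|P_\mu[X]-P_\mu[X']\|\le C_L\|X-X'\|$.*

(b) *Let finitely many drivers $\xi_k,\xi_k'$ have total variation at most $L$, with $\xi'_k$ atomless, and let $G_k$ be bounded and Lipschitz. If*
$$w(t)=v_0+e(t)+\sum_k\int^tG_k(w(s-))\,\xi_k(ds),\qquad v(t)=v_0+\sum_k\int^tG_k(v)\,d\xi'_k,$$
*then $\sup|w-v|\le C_L(\sup|e|+\max_k\|\xi_k-\xi'_k\|)$.*

(c) *For measurable paths $v,v'$, we have $\|x\|_1\le CI(x,v)$ and*
$$I(x,v')\le I(x,v)+C\int|v-v'|\sum_{i,j\in\mathcal R}(x_i+\epsilon_{ij}*x_j)\,dt.$$

(d) *Suppose a scenario has total burst mass at most $L$, and its flow pieces lie in a compact subset $D'$ of the basin. Move its starting point by $a\le a_0$, keeping the profiles and durations. Then the whole scenario moves by at most $Ca$. The constants $a_0,C$ depend on $L$ and $D'$, but not on the durations.*

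### 2.1 Learning between bursts

**Notation (Activity).** The *interval* $m$ is $(m,m+1]$, and a *window* is a union of consecutive intervals. Define
$$Z_m=\sum_i\Lambda_i\sum_{l\le m}e^{-\beta(m-l)}y_i((l,l+1]),\qquad R=\lceil K^{1/(40p)}\rceil.$$
The interval $m$ is *active* if $Z_m>R$. The *excess* $\mathcal E(W)$ of a window $W$ is the sum of $Z_m$ over its active intervals.

On the interval $m$, every trace of neuron $i$ is bounded by $CZ_m/\Lambda_i$. Therefore
$$\eta\,|P_\mu[y]|((m,m+1])\le C\kappa_\mu(Z_m/S)^q\le C\eta Z_m^q.\tag{4}$$
We also use the exponential supermartingale inequality. For bounded deterministic $f$ vanishing outside a bounded subset of $(s,\infty)$,
$$\big\langle e^{\mathcal A(f)}\,\big|\,\mathcal F_s\big\rangle\le1,\qquad\mathcal A(f)=\sum_i\Big[\int f_i\,dy_i-\int(e^{f_i}-1)\nu_i\,dt\Big].\tag{5}$$

**Proposition 1 (Exponential moments).** *There is $\theta>0$ such that, for every integer $s\ge0$ and every finite set $A$ of integers $m\ge s$,*
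$$\Big\langle\exp\Big(\theta\sum_{m\in A}Z_m\Big)\Big|\mathcal F_s\Big\rangle\le\exp\big(\sqrt R\,|A|+CZ_{s-1}\big).\tag{6}$$
*For fixed $L,T>0$, uniformly over windows $W\subset(s,\infty)$ of length at most $T/\eta$,*
$$\Pr(\mathcal E(W)>LS\mid\mathcal F_s)\le\exp\big(-\theta LS+o(S)+CZ_{s-1}\big).\tag{7}$$

**Proof of Proposition 1:** On each interval $l\ge s$, set $f=\sum_{m\in A,\,m\ge l}e^{-\beta(m-l)}$, and set $f=0$ elsewhere. Then $f\le C$, $\int f\le C|A|$, and
$$\sum_{m\in A}Z_m\le CZ_{s-1}+\sum_j\Lambda_j\int f\,dy_j.$$
Choose $\alpha>1$ such that $\alpha\bar A$ has spectral radius less than 1. For $t>s$, solve
$$\varphi_j(t)=f(t)+\alpha\sum_i\int\bar\epsilon_{ij}(r)\varphi_i(t+r)\,dr$$
by its Neumann series. The solution has bounded support, with $0\le\varphi_j\le C_1$ and $\int\varphi_j\le C|A|$.

Take $\theta$ with $e^{\theta C_1}\le\alpha$ and $\theta C_1<1/(80p)$. For every edge $j\to i$,
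$$e^{\theta\Lambda_i\varphi_i}-1\le\theta\varphi_i\,\Lambda_ie^{\theta C_1\Lambda_i}\le\alpha\theta\Lambda_j\varphi_i.\tag{8}$$
Indeed, if $j\in\mathcal R$ then $\Lambda_i=\Lambda_j=1$. Otherwise $\Lambda_i\le\log\Lambda_j$ and $\Lambda_j\to\infty$. Inserting (1) and using $\Lambda_i\le\log K$ gives
$$\sum_i\int_s^\infty(e^{\theta\Lambda_i\varphi_i}-1)\nu_i\,dt\le C|A|K^{\theta C_1}\log K+CZ_{s-1}+\theta\sum_j\Lambda_j\int_{(s,\infty)}(\varphi_j-f)\,dy_j.$$
The first term is at most $\sqrt R|A|$. Now (5), applied to the functions $\theta\Lambda_i\varphi_i$, proves (6).

If $\mathcal E(W)>LS$, some set $A$ of at most $LS/R+1$ intervals of $W$ has $\sum_AZ_m>LS$. There are $e^{o(S)}$ such sets, and $\sqrt R|A|=o(S)$. Markov's inequality gives (7). ∎

**Remark 1.** Inequality (8) explains the iterated logarithms. Passing through a Poisson neuron composes a generating function with $e^f-1$, which is the generating-function form of the sum over partitions in [5, Theorem 1]. Each feedforward layer therefore costs one logarithm.

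For a window $W$ starting at $s$, define the residual $e$ by
$$w(t)=w(s)+e(t)+\eta\int_s^tF(w)\,du+\eta\sum_{\mu\text{ dominant}}\int_{(s,t]\cap\text{active}}g_\mu(w(u-))\,P_\mu[y](du).\tag{9}$$
Let $a_\eta=(1/R+\sum_{\mu\text{ not dominant}}\kappa_\mu)^{1/2}$, which tends to 0. We call $W$ *$L$-regular* if $\mathcal E(W)\le LS$ and $\sup_W|e|\le a_\eta$.

**Proposition 2 (Averaging outside bursts).** *For fixed $L,T>0$ and every window $W$ starting at $s$ with length at most $T/\eta$,*
$$\Pr\big(\mathcal E(W)\le LS,\ \sup_W|e|>a_\eta\bigm|\mathcal F_s\big)\le\exp(-K^{3/2}).$$

**Proof of Proposition 2:** Cut $W$ into blocks of length $B=R^{2p+1}$, the last possibly incomplete. A block $(u,u+B]$ is *quiet* if $Z_{u-1}\le R$ and $Z_m\le R^2$ on all its intervals. Let $\Delta$ be the increment of $w$ over the block and $\xi=\Delta\mathbf 1_{\rm quiet}$. By (4), $|\xi|\le C\eta BR^{2p}$. We first show that, on $\{Z_{u-1}\le R\}$,
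$$\big|\langle\xi\mid\mathcal F_u\rangle-\eta BF(w(u))\big|\le C\eta B/R.\tag{10}$$

Condition on $\mathcal F_u$ and put $v=w(u)$. Construct a network $y'$ with weights frozen at $v$. It uses the same Poisson measures after $u$ and fresh ones before $u$. Its input $\lambda'$ equals $\lambda$ after $u+t_0$, and its earlier values are resampled from their conditional law given that future. By (H2), $y'$ has the stationary law given $\mathcal F_u$. Let $\Delta'$ be the increment (2) computed from $y'$ with coefficients frozen at $v$. Its mean is $\eta BF(v)$.

By (6), $\langle e^{\theta Z_m}\rangle\le e^{CR}$ on the block. The same holds for $Z'_m$, because $y'$ is the increasing limit of networks started empty. Moments of order $k$ of these variables are therefore $O(R^k)$.

Let $\chi_i$ count the spikes of neuron $i$ in the block that belong to only one of the two networks. Its mean is that of $\int|\nu_i-\nu'_i|\,dt$, and
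$$|\nu_i-\nu_i'|\le|\lambda_i-\lambda_i'|+\sum_j\bar\epsilon_{ij}*|y_j-y_j'|+C|w(t-)-v|\sum_j\bar\epsilon_{ij}*y_j'.$$
Integration gives $\langle\chi_i\rangle\le\sum_j\bar A_{ij}\langle\chi_j\rangle+C(R+\eta B^2R^{p+1})$. Hence $\langle\chi_i\rangle\le CR$.

Outside an event of probability at most $e^{-R}$, we have $Z_m,Z'_m\le R^2$ for $u-1\le m<u+B$. The block is then quiet. Replacing the factors of each term one at a time yields
$$|\Delta-\Delta'|\le C\eta\Big[R^{2p-2}\Big(\sum_i\chi_i+R^2\Big)+\eta B^2R^{4p}\Big].$$
The right side has mean at most $C\eta R^{2p}=C\eta B/R$. By Cauchy–Schwarz, the excluded event contributes $o(\eta)$. This proves (10).

Now consider the martingale with increments $\xi-\langle\xi\mid\mathcal F_u\rangle$ over the complete blocks. The squared bounds on its increments sum to at most $CT\eta BR^{4p}\le CK^{-7/4}$. By the maximal Azuma inequality, it stays below $1/R$ in norm, except with probability at most $\exp(-K^{3/2})$.

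Suppose that it does, and that $\mathcal E(W)\le LS$. Call a block exceptional if it is the first or the last, or if it contains or immediately follows an active interval. There are at most $2LS+2$ of these. On every other block, (10) shows that the increment of $e$ equals the martingale increment up to $C\eta B/R$.

On any block, the variation of $e$ is at most $C\eta BR^p$, plus the contribution of non-dominant terms on active intervals. By (4), the latter contributions total at most $C_La_\eta^2$ over $W$. Therefore
$$\sup_W|e|\le C_{L,T}\big(1/R+\eta SBR^{2p}+a_\eta^2\big)\le C_{L,T}\,a_\eta^2\le a_\eta.\qquad∎$$

**Corollary 1.**

(i) *Let $W'$ be a subwindow of an $L$-regular window, with length at most $T_0/\eta$. On $W'$, the distance between $w$ and the flow from the same initial value, run at speed $\eta$, is at most*
$$C_{T_0}\Big[a_\eta+\sum_{m\text{ active in }W'}(Z_m/S)^p\Big]\le C_{T_0}\big[a_\eta+(\mathcal E(W')/S)^p\big].$$

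(ii) *Given $a,L>0$, there is $T$ with the following property. Every $L$-regular window of length $\lfloor T/\eta\rfloor$ on which $w\in D$ contains an integer $s$ such that $|w(s)-w^*|\le a$ and the intervals $s-1,\dots,s+R$ are inactive.*

**Proof of Corollary 1:** Part (i) follows from (4), (9) and Gronwall's lemma.

For (ii), choose $T_0$ such that the flow from $D$ is within $a/2$ of $w^*$ at all times after $T_0$. Take $T=k(T_0+2)$, so that the window contains $k$ disjoint subwindows of length $\lceil(T_0+1)/\eta\rceil$. One of them has excess at most $LS/k$. If $k$ is large, (i) gives $|w-w^*|\le a$ on its final stretch of length $1/\eta$. This stretch has at most $LS/R$ active intervals. Since $S=o(1/\eta)$, it contains the required inactive run. ∎

### 2.2 Lower bound on the lifetime

We now show that every path observed before time $e^{cS}$ is locally close to a scenario of cost about $c$ or less.

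A *test function of level $k$* in a window is a vector function $f$ supported on at most $k$ of its intervals, of the following form on those intervals.

- For $i\notin\mathcal R$, $f_i=(1-1/k)\Lambda_i$.
- For $i\in\mathcal R$, $f_i$ is constant on dyadic intervals of length $2^{-k}$, with values in $2^{-k}\mathbb Z\cap[-k,k]$.

A window of length at most $T/\eta$ has at most $C_{k,T}\,\eta^{-k}$ such functions. Fix $k_\eta\to\infty$ so slowly that there are $e^{o(S)}$ of level at most $k_\eta$. The *action* of the window is the maximum of $\mathcal A(f)/S$ over them. By (5),
$$\Pr(\text{action}>c)\le e^{-cS+o(S)}.\tag{11}$$

The next statement is deterministic. Its proof isolates the bursts in the manner of concentration-compactness [18].

**Proposition 3 (From spike trains to scenarios).** *Fix $L,T,c,a>0$. For each $\eta$ in a sequence tending to 0, take a realization and an $L$-regular window $W=(s,s']$ of length at most $T/\eta$ and action at most $c$. Assume that $w(s)$ is bounded along the sequence and that the first and last $R$ intervals of $W$ are inactive. Then, for infinitely many of these $\eta$, some scenario starting at $w(s)$ has cost at most $c+a$ and, after a time change, stays within $a$ of $w$ on $W$.*

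**Proof of Proposition 3:** Put $X_i=y_i/K_i$. Then $\eta P_\mu[y]=P_\mu[X]$ for dominant terms, and $X$ has mass at most $Z_m/S$ on the interval $m$.

*Step 1: locating the bursts.* Fix $b>0$. At most $L/b$ intervals of $W$ have $Z_m>bS$. Along a subsequence, their number is constant and each mutual distance is constant or tends to infinity. We can then select intervals $t_1<\dots<t_r$ among them, with diverging gaps, such that each of the others is at bounded distance from some $t_l$.

By Helly's theorem and a diagonal argument, there are a further subsequence and integers $u\to\infty$, $u\le R$, with three properties.

1. The windows $U_l=(t_l-u,t_l+u]$ are disjoint and contained in $W$.
2. The restriction $X^l_\eta$ of $X$ to $U_l$, translated by $-t_l$, converges weakly to a finite measure $X^l$, with no loss of mass. The $X^l$ have total mass at most $L$.
3. The paths $w(t_l+\cdot)$, whose variation on $U_l$ is bounded by (4), converge pointwise to a path $w^l$.

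Spikes before $U_l$ contribute at most $CLe^{-\beta(t+u)}$ to a trace of $X$ at time $t_l+t$.

*Step 2: their cost.* For $i\in\mathcal R$, the functions $\nu_i(t_l+\cdot)/S$ converge boundedly and almost everywhere to
$$m_i^l=\sum_{j\in\mathcal R}J_{ij}(w^l)\,(\epsilon_{ij}*X_j^l).$$
Here we use that kernels have countably many discontinuities and that $K_j=o(S)$ for $j\notin\mathcal R$.

For $i\notin\mathcal R$, every parent $j$ satisfies $\Lambda_j\ge e^{\Lambda_i}$, and also $S\ge e^{\Lambda_i}$. Thus $\nu_i\le C_LSe^{-\Lambda_i}$ on $W$. For a test function of fixed level $k$, this gives $\int(e^{f_i}-1)\nu_i\,dt\le C_LkSe^{-\Lambda_i/k}=o(S)$.

Take continuous compactly supported functions $f_i^l$ for $i\in\mathcal R$. Approximate their translates uniformly by a test function of level $k$ supported on $\bigcup_l(t_l-u_0,t_l+u_0]$. Let first $\eta\to0$, then $k\to\infty$, then $u_0\to\infty$. The bound on the action becomes
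$$\sum_l\Big\{\sum_{i\notin\mathcal R}X_i^l(\mathbb R)+\sum_{i\in\mathcal R}\Big[\int f_i^l\,dX_i^l-\int(e^{f_i^l}-1)m_i^l\,dt\Big]\Big\}\le c.$$
By the variational formula for relative entropy, the supremum of the square bracket over $f_i^l$ is $\int\ell(x_i^l,m_i^l)\,dt$ if $X_i^l$ has a density $x_i^l$, and is infinite otherwise. The recurrent components therefore have densities.

Define a profile $x^l_\eta$ as follows. For $i\in\mathcal R$, use the density $x_i^l$. For $i\notin\mathcal R$, spread each atom of $X^l_{\eta,i}$ over an interval so short that the cumulative mass changes by at most $1/K_i$. Weak convergence to an atomless measure makes cumulative masses converge uniformly. Hence
$$\|X^l_\eta-x^l_\eta\|\to0,\qquad\sum_lI(x^l_\eta,w^l)\le c+o(1).\tag{12}$$

*Step 3: the scenario.* Start $v$ at $w(s)$. Let it follow the flow at speed $\eta$ outside the $U_l$, and the burst with profile $x^l_\eta$ during $U_l$. To fit the burst into $U_l$, use an increasing time change that equals $t\mapsto t_l+t$ for $|t|\le u/2$. By tightness, this changes its drivers by $o(1)$.

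Compare the drivers of $v$ with those in (9).

- Outside the $U_l$, the dominant terms of (9) have variation at most $C\sum(Z_m/S)^p\le CLb^{p-1}$.
- Inside the $U_l$, the omitted flow and the inactive intervals contribute $O(u\eta+u(R/S)^p)=o(1)$.
- Spikes before $U_l$ change $P_\mu[X]$ on $U_l$ by at most $C_L\int e^{-\beta(t+u)}X_\eta^l(dt)$, which is $o(1)$ by tightness.
- By (12) and Property 1(a), $\|P_\mu[X_\eta^l]-P_\mu[x_\eta^l]\|\to0$.

The total variations of all drivers are bounded independently of $b$. Property 1(b) gives $\sup_W|w-v|\le C_{L,T}b^{p-1}+o(1)$. By (12), Property 1(c) and dominated convergence, the scenario costs at most $c+C_{L,T}b^{p-1}+o(1)$. Since $p\ge2$, it suffices to take $b$ small. ∎

**Proof of Theorem 1 (lower bound):** Linear stability provides a norm in which the flow does not increase the distance to $w^*$ locally. By Property 1(a,c), bursts of total cost $c$ move $v$ by at most $Cc^p$ in total. Cheap scenarios therefore stay near $w^*$, so $V(\delta-)>0$.

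Let $0<c<c_1<V(\delta-)$. Choose $\delta'<\delta$ with $V(\delta')>c_1$, and $L>c/\theta$. Let $D'$ be a compact neighbourhood of $D$ in the basin. Fix a small $a>0$, take $T$ from Corollary 1(ii), and put $H=\lfloor T/\eta\rfloor$.

By (7), Proposition 2, (11) and a union bound, the following holds with probability tending to 1: every window of length at most $3H$ that starts before $e^{cS}$ is $L$-regular and has action at most $c_1$. We also have $\tau>H$ with probability tending to 1. This follows from Corollary 1(i) on $(0,H]$, using (7) with arbitrarily small $L$.

Suppose that, along a sequence $\eta\to0$, some realization with these properties has $\tau\le e^{cS}$. Write $kH<\tau\le(k+1)H$. Corollary 1(ii) gives a time $s\in((k-1)H,kH]$ with $|w(s)-w^*|\le a$, followed by $R$ inactive intervals. The window $((k+1)H,(k+2)H]$ also contains $R$ consecutive inactive intervals, ending at some $s'$.

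Apply Proposition 3 to $(s,s']$. Stop the resulting scenario at $\tau$, or at the end of the burst then in progress. For small $a$, its flow pieces lie in $D'$. Its mass is at most $C(c_1+1)$ by Property 1(c).

Restart this scenario from $w^*$. By Property 1(c,d), its path and cost change by at most $Ca$, where $C$ does not depend on $T$ or $a$. It then comes within $(C+1)a$ of $w(\tau)\in\{\psi\ge\delta\}$, a set at positive distance from $\{\psi\le\delta'\}$. If $a$ was chosen small enough, the scenario visits $\{\psi>\delta'\}$ at a cost less than $V(\delta')$. This is a contradiction. ∎

### 2.3 Upper bound on the lifetime

We say that the network is *$a$-close to $v$* at an integer time $s$ if $|w(s)-v|\le a$ and $Z_{s-1}\le aS$.

**Proposition 4 (From scenarios to spike trains).** *Consider a scenario that starts at $v_0$ and costs less than $c$, and let $a'>0$. There are $a,T'>0$ with the following property. If the network is $a$-close to $v_0$ at time $s$, then with conditional probability at least $e^{-cS}$, the path $w$ passes within $a'$ of every point of the scenario during $[s,s+T'/\eta]$.*

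**Proof of Proposition 4:** By Property 1(a–c), small $L^1$ changes of the profiles $x_i$ with $i\notin\mathcal R$ have a small effect on the path and the cost. We may therefore assume that $x_i(t)e^{|t|}$ lies between two positive constants for these $i$.

It suffices to prove the following for a single piece of cost $I$. For each $a'>0$ there is $a>0$ such that, from an $a$-close start, with probability at least $e^{-(I+a')S}$, the path $w$ tracks the piece within $a'$ and the network ends $a'$-close to its endpoint. The proposition then follows by choosing the tolerances backwards and conditioning successively.

For a flow piece, use (7) with $L=(C+1)a/\theta$, Proposition 2 and Corollary 1(i). The required event has probability tending to 1.

For a burst $(x,v)$, observe that
$$\sum_{u\in\mathbb Z}\int_{-u}^\infty\sum_ix_i(t)\log\big(1+Se^{-\beta(t+u)}\big)\,dt\le C\|x\|_1\log^2K.$$
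We can thus choose an integer $u\in[\log^3K,2\log^3K]$ whose term in this sum tends to 0. Shift time so that the starting time is $-u$. Let $Q$ be the law under which the $y_i$ are independent Poisson processes with rates $K_ix_i(t)$ on $(-u,u]$, independent of the input. The conditional law of the input is unchanged.

Under $Q$, the restrictions of $y_i/K_i$ to $(-u,u]$ converge to $x_i$ in $\|\cdot\|$, in probability. Earlier spikes add at most $Ca$ to the rescaled traces. Property 1(a,b) then shows that the event
$$E=\Big\{\sup_{|t|\le u}|w(t)-v(t)|\le Ca,\quad Z_{u-1}\le aS\Big\}$$
has $Q(E)\to1$. The relative entropy of $Q$ with respect to the true conditional law is
$$\mathcal H=\sum_i\Big\langle\int_{-u}^u\ell(K_ix_i,\nu_i)\,dt\Big\rangle_Q.$$
The entropy inequality states that $E$ has true probability at least $\exp[-(\mathcal H+\log2)/Q(E)]$. It remains to show that
$$\mathcal H\le S\,[I(x,v)+Ca+o(1)].\tag{13}$$

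The difficulty is the onset of the burst, when few spikes are available to sustain it. Define
$$\rho_{ij}=\frac{1+K_j\,\epsilon_{ij}*x_j}{1+\epsilon_{ij}*y_j}.$$
Let $\Sigma$ be the part of $(\epsilon_{ij}*y_j)(t)$ due to spikes after $-u$. Then
$$\rho_{ij}(t)\le\big(1+CSe^{-\beta(t+u)}\big)\,\frac{1+\langle\Sigma\rangle_Q}{1+\Sigma}.$$
Since $\operatorname{Var}_Q\Sigma\le C\langle\Sigma\rangle_Q$, Chebyshev's inequality shows that the last fraction has bounded mean. By the choice of $u$, the logarithm of the first factor tends to 0 in $L^1(x_i\,dt)$. So $\log^+\rho_{ij}$ is uniformly integrable with respect to $x_i\,dt\otimes Q$ on $(-u,u]$ as $\eta\to0$. Note also that $\nu_i\ge C^{-1}(1+\epsilon_{ij}*y_j)$ for every $j$.

*Recurrent neurons.* Finite cost implies that $x_i=0$ almost everywhere on $\{m_i=0\}$. We have
$$S^{-1}\ell(Sx_i,\nu_i)=\ell(x_i,m_i)+x_i\log(Sm_i/\nu_i)+\nu_i/S-m_i.$$
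For each $t$ with $m_i(t)>0$, the inequality $Sm_i/\nu_i\le1+Ca$ holds with $Q$-probability tending to 1. Moreover $Sm_i/\nu_i\le C\max_j\rho_{ij}$. By uniform integrability, the logarithmic term contributes at most $Ca+o(1)$.

Next, $\langle\int\nu_i\rangle_Q/S\le\int m_i+Ca+o(1)$. This holds because $Q(E)\to1$, the rescaled spike counts are bounded in $L^2(Q)$, and $u=o(S)$. Neuron $i$ therefore contributes at most $S[\int\ell(x_i,m_i)+Ca+o(1)]$ to $\mathcal H$.

*Other neurons.* If $d_i\ge2$, choose a parent $j$ with $d_j=d_i-1$. Our choice of profiles gives $x_i\le C\epsilon_{ij}*x_j$, so
$$K_ix_i/\nu_i\le C(K_i/K_j)\rho_{ij}\le Ce^{\Lambda_i}\rho_{ij}.$$
If $d_i=1$, then $K_ix_i/\nu_i\le CK=Ce^{\Lambda_i}$. In both cases $\langle\int\nu_i\rangle_Q\le CaS+o(S)$. Now use $\ell(z,z')\le z\log^+(z/z')+z'$, together with $K_i\Lambda_i=S$ and $K_i=o(S)$. Neuron $i$ contributes at most $S[\int x_i+Ca+o(1)]$. This proves (13). ∎

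**Proof of Theorem 1 (upper bound):** Let $V(\delta)<c_1<c$. Take a scenario from $w^*$ that costs less than $c_1$ and visits the open set $\{\psi>\delta\}$. Proposition 4 gives $a,T'$ such that a network $a$-close to $w^*$ leaves $D$ within time $T'/\eta$ with probability at least $e^{-c_1S}$. Take $T$ from Corollary 1(ii) with $L=1$.

Divide $[0,e^{cS}]$ into $M=e^{cS+o(S)}$ periods. Each consists of a window of length $\lfloor T/\eta\rfloor$ followed by one of length $\lceil T'/\eta\rceil$. An *attempt* begins at the first integer time in the first window at which the network is $a$-close to $w^*$, if there is one.

By Propositions 1 and 2, each first window is 1-regular with probability $1-o(1)$, uniformly in its position. By Markov's inequality, at least half of them are 1-regular with probability tending to 1. If moreover $\tau>e^{cS}$, Corollary 1(ii) gives at least $M/2$ attempts, all of which fail. Attempts begin at stopping times, so
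$$\Pr(\tau>e^{cS})\le o(1)+(1-e^{-c_1S})^{M/2}\to0.\qquad∎$$

**Remark 2 (Forgetting requires a burst).** Suppose $V(\delta)<\infty$. Then there are $b,T_0>0$ such that, with probability tending to 1, some interval in the window of length $\lfloor T_0/\eta\rfloor$ ending at $\lceil\tau\rceil$ has $Z_m>bS$. Indeed, this window is $L$-regular with probability tending to 1 when $\theta L>V(\delta)$. Without such an interval, Corollary 1(i) would keep $w$ within $C_{T_0}(a_\eta+Lb^{p-1})$ of the flow. For large $T_0$ and small $b$, this would place $w(\tau)$ near $w^*$.

### 2.4 Small tolerances and further examples

From now on, $\psi(w)=|w-w^*|$, in a norm for which the flow does not increase the distance to $w^*$ locally. Such a norm exists by linear stability. Define the largest displacement at unit cost,
$$\Gamma=\sup\Big\{\Big|\sum_{\mu\text{ dominant}}g_\mu(w^*)\,P_\mu[x]((-\infty,t])\Big|\ :\ t\in\mathbb R,\ I(x,w^*)\le1\Big\},$$
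where $I(x,w^*)$ is (3) with the weights frozen. It is finite by Property 1(a,c). We call the rule *nondegenerate* if $\sum_{\mu\text{ dominant}}g_\mu(w^*)P_\mu[x]\ne0$ for some profile $x$.

**Theorem 2 (Small tolerance).** *Assume* (H1)–(H3). *If the rule is nondegenerate, then $\Gamma>0$ and*
$$V(\delta)=(1+o(1))\,(\delta/\Gamma)^{1/p}\qquad\text{as }\delta\to0.$$
*The rules of Example 1, acting on any nonempty set of synapses, are nondegenerate.*

Once $w^*$ and the norm are given, $\Gamma$ involves neither the input $\lambda$ nor the lower-order terms of the rule. Strengthening the restoring drift through such terms does not change the leading constant.

**Proof of Theorem 2:** Profiles for which every $x_i(t)e^{|t|}$ lies between two positive constants are dense among all profiles. They have finite cost, because every recurrent neuron has a recurrent parent. By Property 1(a), one of them produces a nonzero displacement. The frozen cost is homogeneous of degree 1 in $x$ and the displacement is homogeneous of degree $p$. Hence $\Gamma>0$.

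Take $(x,t)$ admissible in the supremum, with value $\Gamma'>0$. For small $\sigma$, the burst $\sigma x$ from $w^*$ reaches distance $\Gamma'\sigma^p+O(\sigma^{2p})$. Its cost is at most $\sigma+O(\sigma^{p+1})$. Letting $\Gamma'\to\Gamma$ gives the upper bound on $V$.

Conversely, a scenario of cost $O(\delta^{1/p})$ stays within $O(\delta)$ of $w^*$. By Property 1(a,c), a burst of cost $I_l$ in this scenario moves $v$ by at most $(\Gamma+O(\delta))I_l^p$ from its starting point. The flow does not increase the distance to $w^*$. An escape therefore requires
$$\delta\le(\Gamma+O(\delta))\sum_lI_l^p\le(\Gamma+O(\delta))\Big(\sum_lI_l\Big)^p.$$

In Example 1, the potentiation term of some synapse $j\to i$ is dominant. Choose $x_j$ supported entirely before $x_i$. The potentiation of this synapse is then positive and its depression vanishes. ∎

**Example 2 (One afferent synapse).** Let the only connection be $1\to2$, with the rule of Example 1, and let $\delta$ be any tolerance satisfying (H3). Then $S=K(\log K)^{1/p}(\log\log K)^{1-1/p}$. Put
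$$G_+=\int_{w^*}^{w^*+\delta}\frac{dv}{f_+(v)},\qquad G_-=\int_{w^*-\delta}^{w^*}\frac{dv}{f_-(v)}.$$

A burst with masses $\alpha_1,\alpha_2$ costs $I=\alpha_1+\alpha_2$. It increases $\int^vdv/f_+$ by at most $\alpha_1\alpha_2^{p-1}/(p-1)$. This bound is approached by concentrating $x_1$ just before $x_2$. Its maximum at given cost is $I^2/4$ for pairs and $2I^3/27$ for triplets. Depression is treated in the same way for pairs, and is not dominant for triplets.

The flow points towards $w^*$, and these maxima are superadditive in $I$, so a single burst is optimal. We obtain $V=2\sqrt{\min(G_+,G_-)}$ for pairs and $V=3(G_+/2)^{1/3}$ for triplets. Both are continuous in $\delta$. For the pair rule, Theorem 1 reads
$$\log\tau\sim\sqrt{\frac{2\min(G_+,G_-)}{\eta}\,\log\frac1\eta\,\log\log\frac1\eta}\qquad\text{in probability.}$$

**Example 3 (Single neuron near criticality).** Take $n=1$, $\epsilon(t)=h(t)=e^{-t}$ for $t>0$, and $J(w^*)=1-\gamma$. Let the only dominant term be $(h*y)^{p-1}y(dt)$, with $|g(w^*)|=1$. Consider the profile equal to $(1+\gamma)e^{\gamma t}$ for $t<0$ and to $(1-\gamma)e^{-\gamma t}$ for $t>0$. Its trace is $e^{-\gamma|t|}$.

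Its frozen cost is $\ell(1+\gamma,1-\gamma)/\gamma\le4\gamma/(1-\gamma)$, and its displacement is $2/(p\gamma)$. Hence $\Gamma^{-1/p}=O(\gamma^{1+1/p})$ as $\gamma\to0$. The coefficient in Theorem 2 thus vanishes as the recurrent amplification $1/\gamma$ grows.

## 3 Relationship with the diffusion approximation

The diffusion approximation replaces (2) by $dw=\eta F(w)\,dt+\eta\,\sigma(w)\,d\mathsf B$, where $\mathsf B$ is a Brownian motion and $\sigma$ is bounded on $D$. Over a time $T/\eta$, its noise term exceeds a fixed level with probability at most $Ce^{-c/\eta}$. Its lifetime is therefore at least $e^{c'/\eta}$ with probability tending to 1, as in Freidlin–Wentzell theory [19].

For nondegenerate rules and small tolerances, Theorems 1 and 2 give instead
$$\frac{\log\log\tau}{\log(1/\eta)}\to\frac1p\qquad\text{in probability.}\tag{14}$$
No choice of $\sigma$ corrects the discrepancy. It also does not depend on linearity or on the absence of inhibition.

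**Theorem 3 (Nonlinear networks with inhibition).** *Apply to the right side of* (1) *a 1-Lipschitz function $\Phi_i:\mathbb R\to[\nu_0,\infty)$, with $\nu_0>0$. Allow signed kernels $\epsilon_{ij}$, and assume* (H1)–(H3) *with $\bar\epsilon_{ij}=(\sup J_{ij})|\epsilon_{ij}|$. Assume also that $F$ is $C^1$ with bounded derivative, and that $\sum_{\mu\text{ of order }p}g_\mu(w^*)P_\mu[x]\ne0$ for some profile $x$. For $\psi$ as in Section 2.4 and each sufficiently small $\delta$, there are $c,C>0$ such that*
$$\Pr\big(c\,\eta^{-1/p}\le\log\tau\le C\eta^{-1/p}\log(1/\eta)\big)\to1.$$
*In particular,* (14) *holds.*

**Proof of Theorem 3:** Set all $\Lambda_i=1$, so that $S=K$ and all terms of order $p$ are dominant. The stationary frozen network is given by the Picard iteration of [14], and it is dominated by a stationary linear network.

The proof of Proposition 1 uses only $\nu_i\le C+\sum_j\bar\epsilon_{ij}*y_j$ and (8), which now holds because $e^{\theta C_1}\le\alpha$. The proof of Proposition 2 uses in addition the bound on $|\nu_i-\nu'_i|$, which $\Phi_i$ preserves. Both propositions and Corollary 1 therefore remain valid.

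Choose $T_0$ such that the flow maps the ball of radius $\delta/2$ around $w^*$ into the ball of radius $\delta/4$ in time $T_0$. For small $L$, Corollary 1(i) keeps $w$ in $D$ as long as consecutive windows of length $\lceil T_0/\eta\rceil$ are $L$-regular. With probability tending to 1, this lasts until time $e^{\theta LK/2}$.

For the upper bound, Property 1(a) lets us take $x$ bounded with compact support. Its burst from $w^*$ is not constant, so it leaves $D$ when $\delta$ is small. Use the law $Q$ from the proof of Proposition 4, with $u$ fixed. Since $\nu_i\ge\nu_0$,
$$\mathcal H\le\sum_i\int Kx_i\log^+(Kx_i/\nu_0)\,dt+CK\le CK\log K.$$
Each attempt thus succeeds with probability at least $e^{-CK\log K}$. The counting of attempts in Section 2.3 completes the proof. ∎

## 4 Discussion

Moments up to order $p$ determine which connectivities a rule of order $p$ stabilizes. In the networks studied here, the time for which they are kept is set by rare bursts, through the variational problem defining $V$. In a recurrent excitatory network at small tolerance, the logarithm of the lifetime is of order $\eta^{-1/2}$ for all-to-all pair STDP and $\eta^{-1/3}$ for all-to-all triplet STDP. Sensitivity to higher-order correlations thus comes with shorter retention when $\eta$ is small.

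The results are asymptotic in $\eta$ at fixed network size, and the iterated logarithms converge slowly. The relevant bursts contain on the order of $(\delta/\eta)^{1/p}$ spikes, up to logarithmic factors. An absolute refractory period or a saturating trace limits what one burst can do. Our theorems do not cover such models, and the crossover to their behaviour is open.

Three other questions remain. The first is the sharp constant in the presence of inhibition. The second is the law of transitions between several attractors, which requires control near the boundaries of their basins. The third is the joint limit of slow learning and large networks.

## Appendix

**Proof of Property 1:**

(a) The first bound holds because kernels are bounded. For the second, write $(h*X)(t)=\int X((-\infty,t-r))\,dh(r)$. This shows that $|h*(X-X')|\le C\|X-X'\|$. It also shows that traces of $X'$ are continuous with variation at most $CL$. Let $\Pi,\Pi'$ be the products of traces in $P_\mu[X]$ and $P_\mu[X']$. Then
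$$P_\mu[X]-P_\mu[X']=(\Pi-\Pi')X_{i_1}+\Pi'\,(X_{i_1}-X'_{i_1}).$$
Bound the first term directly and integrate the second by parts.

(b) Write
$$w-v=e+\sum_k\int[G_k(w(s-))-G_k(v(s))]\,\xi_k(ds)+\sum_k\int G_k(v)\,d(\xi_k-\xi'_k).$$
The functions $G_k(v)$ are continuous with variation at most $C_L$. Integration by parts bounds the last sum by $C_L\max_k\|\xi_k-\xi'_k\|$. Gronwall's lemma for measures gives the claim.

(c) There are a positive vector $z$ and $\rho<1$ with $z^{\mathsf T}\bar A\le\rho z^{\mathsf T}$. Use $\ell(a,b)\ge\vartheta z_ia-(e^{\vartheta z_i}-1)b$ with $\vartheta>0$ small, integrate, and sum over $i\in\mathcal R$. This bounds the recurrent mass by $CI$. The remaining mass appears directly in (3).

The second claim follows from $\ell(x,m')-\ell(x,m)=x\log(m/m')+m'-m$, since $J_{ij}$ and $\log J_{ij}$ are Lipschitz.

(d) By linear stability, there are a scalar product and $r>0$ such that $(F(v)-F(v'))\cdot(v-v')\le0$ on the ball of radius $2r$ around $w^*$. The flow maps $D'$ into the ball of radius $r/2$ in some time $T_0$.

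Measure time along the scenario by the accumulated duration of its flow pieces. By (a) and (b), there is $\zeta>0$ such that the scenario lies in the ball of radius $r$ at each time $t\ge T_0$, unless bursts of total mass at least $\zeta$ occur in $[t-T_0,t]$. By Fubini's theorem, it spends a time at most $T_1=T_0(1+L/\zeta)$ outside that ball.

While the two scenarios are less than $r$ apart, their distance can increase only at those times and during bursts. By Gronwall's lemma, it grows by a total factor of at most $e^{C(T_1+L^p)}$. For small $a$, it therefore never reaches $r$, and the claim follows. ∎
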